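# On Policy Iteration for Dynamic Output Feedback: Two Greedy Steps Give Global Quadratic Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy iteration solves the state-feedback linear quadratic regulator globally, quadratically and without a plant model. We prove the corresponding theorem for dynamic output-feedback policies, whose memory update has to be learned together with the control law. It covers both dynamic output-feedback regulation (`dLQR`) and linear quadratic Gaussian (LQG) control. We first show that the usual iteration fails: the optimum can be an unstable fixed point, and no step size repairs this for all plants. We then show that performing the greedy step *twice* removes the failure. From almost every stabilizing controller, two greedy steps computed from scalar costs alone return an exact observer-based controller. All iterates are stabilizing, and an $\epsilon$-optimal controller is reached in $O(\log(2+J_0))+\log_2\log_2(1/\epsilon)$ iterations, where $J_0$ is the initial cost. This bound is independent of the distance to saddle points and of the initial connected component. The theorem assumes a nondegenerate optimal controller. One variant removes this assumption, and another, for LQG, needs no stabilizing initialization.

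## I. Introduction

Much of reinforcement learning follows one pattern: evaluate the current policy, then act greedily with respect to that evaluation. The linear quadratic regulator (LQR) is the standard test of this pattern on continuous spaces. Hewer [3] proved that policy iteration for LQR preserves stability and converges globally and quadratically. The iteration can be run without a model [4], and it coincides with the Gauss–Newton policy gradient method [5].

When only outputs are measured, the policy needs a memory, and the picture changes. The stabilizing controllers can form a disconnected set, and the LQG cost has degenerate saddle points [6], [7]. Duan, Cao, Zheng and Zhao [1], [2] showed that `dLQR` has at most one observable stationary point, and that this point is an observer-based controller in particular coordinates. They left open its optimality and whether a learning algorithm reaches it. Zheng and Tang [8] recently proved that full-order LQG has no spurious local minima.

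The available global convergence results concern other problems or other policy classes. They treat estimation without feedback [9], [10], optimize over an infinite-dimensional space at a sublinear rate [11], or replace the learned memory by a fixed record or filter of past signals [12]–[14]. Observer-based policy iteration and policy search [15], [16] use the plant matrices, and [17] first estimates a latent model. To our knowledge, no analogue of Hewer's theorem is known for freely parameterized dynamic controllers.

The natural candidate treats the next memory state as part of the action [18]. It then minimizes the one-step cost over the states visited by the current policy. Such updates are known to need damping, both in partially observed decision processes [19] and in parametric linear quadratic control [20]. Our starting point is a new reading of two formulas in [1]. Their stationarity equations describe this greedy step at an *arbitrary* controller. Their optimal similarity transformation measures how far the result is from being an observer. We show that a second greedy step removes this discrepancy exactly. The contributions are as follows.

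1. We determine the exact step-size threshold for local stability of one-step policy iteration, and show that it can be arbitrarily small.
2. We prove that two-step policy iteration converges quadratically to the global optimum from almost every stabilizing controller. The iteration bound is uniform over each sublevel set of the cost. For `dLQR`, the hypothesis is that of [1], namely that an observable stationary point exists.
3. We extend the result to inexact evaluations, to plants without such a stationary point, and, for LQG, to initializations that are not stabilizing.

Sections II and III state the problem and the algorithm. Section IV treats one greedy step and Section V treats two. Section VI concludes, and the Appendix contains the proofs.

**Notation:** We write $\|x\|_M^2=x^{\mathsf T}Mx$, and $\rho(\cdot)$ for the spectral radius. A $2n\times 2n$ matrix $M\succeq0$ has $n\times n$ blocks $M_{ij}$. Its Schur complement $\hat M$ is defined by $\|x\|_{\hat M}^2=\min_\xi\|(x,\xi)\|_M^2$. We call $M$ *regular* if $M_{12}$ is invertible, which implies $M_{22}\succ0$.

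## II. Problem Statement

### A. Linear Quadratic Control

The plant and the full-order controller are

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t, \tag{1}$$

$$\xi_{t+1}=A_{\mathsf K}\xi_t+B_{\mathsf K}y_t,\qquad u_t=C_{\mathsf K}\xi_t, \tag{2}$$

with $x_t,\xi_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^d$. Put $\bar x=(x,\xi)$ and

$$\mathsf K=\begin{bmatrix}0&C_{\mathsf K}\\B_{\mathsf K}&A_{\mathsf K}\end{bmatrix},\qquad A_{\rm cl}=\begin{bmatrix}A&BC_{\mathsf K}\\B_{\mathsf K}C&A_{\mathsf K}\end{bmatrix},\qquad \mathbb K=\{\mathsf K:\rho(A_{\rm cl})<1\}.$$

"Almost every" refers to Lebesgue measure on $(A_{\mathsf K},B_{\mathsf K},C_{\mathsf K})$. The stage cost is $\|x_t\|_Q^2+\|u_t\|_R^2$, with $Q\succeq0$ and $R\succ0$. The following holds throughout.

**Assumption 1.** The pair $(A,B)$ is controllable, the pairs $(C,A)$ and $(Q^{1/2},A)$ are observable, and $C$ has full row rank.

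We treat two criteria together.

- **`dLQR`.** There is no noise, and $J$ is the expected total cost. The matrix $X=\mathbb E\,\bar x_0\bar x_0^{\mathsf T}$ is positive definite and regular. We set $W=\hat X$ and $V=0$. Regularity is necessary for an observable stationary point to exist [2].
- **LQG.** The noises are independent, white and Gaussian, with covariances $W\succ0$ and $V\succ0$, and $J$ is the average cost. We set $X=\operatorname{diag}(W,0)$.

Let $Q_{\mathsf K}=\operatorname{diag}(Q,C_{\mathsf K}^{\mathsf T}RC_{\mathsf K})$ and $X_{\mathsf K}=X+\operatorname{diag}(0,B_{\mathsf K}VB_{\mathsf K}^{\mathsf T})$. Define the backward and forward operators

$$\mathcal B_{\mathsf K}(P)=Q_{\mathsf K}+A_{\rm cl}^{\mathsf T}PA_{\rm cl},\qquad \mathcal F_{\mathsf K}(\Sigma)=X_{\mathsf K}+A_{\rm cl}\Sigma A_{\rm cl}^{\mathsf T}. \tag{3}$$

For $\mathsf K\in\mathbb K$ they have unique fixed points $P_{\mathsf K},\Sigma_{\mathsf K}\succeq0$. Under both criteria,

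$$J(\mathsf K)=\operatorname{Tr}(P_{\mathsf K}X_{\mathsf K})=\operatorname{Tr}(Q_{\mathsf K}\Sigma_{\mathsf K}). \tag{4}$$

### B. The Optimal Controller

Define the gain and Riccati maps

$$\begin{aligned}F(Y)&=(R+B^{\mathsf T}YB)^{-1}B^{\mathsf T}YA,&\mathcal R(Y)&=Q+A^{\mathsf T}YA-A^{\mathsf T}YB\,F(Y),\\ L(Z)&=AZC^{\mathsf T}(CZC^{\mathsf T}+V)^{-1},&\mathcal S(Z)&=W+AZA^{\mathsf T}-L(Z)\,CZA^{\mathsf T}.\end{aligned}$$

The maps $\mathcal R$ and $\mathcal S$ have unique positive definite fixed points $Y^\star$ and $Z^\star$. With $F^\star=F(Y^\star)$ and $L^\star=L(Z^\star)$, the matrices $\Phi=A-BF^\star$ and $\Psi=A-L^\star C$ are stable. See [21], and [2, Proposition 3] for $V=0$.

Observer-based controllers and similarity transformations are denoted by

$$\mathsf O(F,L)=\begin{bmatrix}0&-F\\L&A-BF-LC\end{bmatrix},\qquad \mathscr T_T(\mathsf K)=\begin{bmatrix}0&C_{\mathsf K}T^{-1}\\TB_{\mathsf K}&TA_{\mathsf K}T^{-1}\end{bmatrix}.$$

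Let $T^\circ=X_{22}X_{12}^{-1}$ for `dLQR`. For LQG, $T^\circ$ may be any invertible matrix. Set

$$\mathsf K^\star=\mathscr T_{T^\circ}\big(\mathsf O(F^\star,L^\star)\big). \tag{5}$$

The next fact is classical for LQG, and the usual separation argument also gives it for `dLQR`.

**Lemma 1.** *$\mathsf K^\star$ minimizes $J$ over $\mathbb K$.*

We write $J^\star=J(\mathsf K^\star)$. Some of our results use one more assumption.

**Assumption 2.** The controller $\mathsf K^\star$ is observable. For LQG it is also controllable.

By Lemma 1 and [1, Theorem 2], this holds for `dLQR` exactly when an observable stationary point exists.

## III. Policy Iteration Formulation

Let $P\succeq0$ be a value matrix. Let $\Sigma\succeq0$ be the second moment of $\bar x$, with $C\hat\Sigma C^{\mathsf T}+V\succ0$. This last condition holds for every $\Sigma$ used below. Up to a constant, applying $\mathsf K$ for one step and then paying the value $P$ costs

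$$q(\mathsf K;P,\Sigma)=\operatorname{Tr}\big(\mathcal B_{\mathsf K}(P)\Sigma\big)+\operatorname{Tr}\big(P_{22}B_{\mathsf K}VB_{\mathsf K}^{\mathsf T}\big). \tag{6}$$

This is a convex quadratic function of $\mathsf K$. A *greedy step* minimizes it, without a stability constraint. When $P_{22}$ and $\Sigma_{22}$ are invertible, let

$$G=G_P=-P_{22}^{-1}P_{12}^{\mathsf T},\qquad \Gamma=\Gamma_\Sigma=\Sigma_{12}\Sigma_{22}^{-1}. \tag{7}$$

The matrix $G$ is an encoder: $Gx$ is the memory that the future policy would like to receive in state $x$. The matrix $\Gamma$ is a decoder: $\Gamma\xi$ is the best linear estimate of $x$ from the memory that the past policy wrote.

**Lemma 2.** *The function $q(\cdot\,;P,\Sigma)$ has a unique minimizer if and only if $P_{22}\succ0$ and $\Sigma_{22}\succ0$. With $F=F(\hat P)$ and $L=L(\hat\Sigma)$, the minimizer is*

$$\mathcal G(P,\Sigma)=\begin{bmatrix}0&-F\Gamma\\GL&G(A-BF-LC)\Gamma\end{bmatrix}. \tag{8}$$

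Expression (8) appears in [1] as a condition for stationarity, as does its continuous-time counterpart in [22]. At a stationary point one also has $G\Gamma=I$. Elsewhere the encoder and the decoder generally disagree.

The disagreement is itself the solution of a least-squares problem. Overwriting $\xi$ by $H\xi$ costs $\mathbb E\|(x,H\xi)\|_P^2$, which is minimized at $H=G\Gamma$. For regular $P$ and $\Sigma$, put

$$T^\star(P,\Sigma)=(G_P\Gamma_\Sigma)^{-1}. \tag{9}$$

The matrix $T^\star(P_{\mathsf K},X)$ is the optimal similarity transformation of [1, Theorem 1].

**Algorithm 1 (two-step policy iteration).** Choose $\mathsf K_0\in\mathbb K$. Let $X^\circ=X$ for `dLQR` and $X^\circ=\Sigma_{\mathsf K_0}$ for LQG. For $k=0,1,\dots$, with $P=P_{\mathsf K_k}$ and $\Sigma=\Sigma_{\mathsf K_k}$:

1. Let $\mathsf K'$ minimize $q(\cdot\,;P,\Sigma)$, and let $P'=\mathcal B_{\mathsf K'}(P)$.
2. Let $\mathsf K''$ minimize $q(\cdot\,;P',\Sigma)$.
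3. Set $\mathsf K_{k+1}=\mathscr T_{T^\star(P',X^\circ)}(\mathsf K'')$.

We call a run *well posed* if the minimizers in Steps 1 and 2 are always unique. For LQG, Step 3 only fixes coordinates and can be omitted without changing any cost. In (5) we take $T^\circ=\Gamma_{X^\circ}^{-1}$.

Steps 1 and 2 are two stages of policy search by dynamic programming [23], both using the current state distribution. Under full observation they reduce to two-step lookahead [24], which is not needed there for convergence.

**Remark 1 (Model-free implementation).** Each objective is the expected cost of an experiment. In Step 1, run $\mathsf K_k$, apply a trial controller for one step, return to $\mathsf K_k$, and count the cost from the switch onward. In Step 2, insert one step of $\mathsf K'$ before returning. For `dLQR` one sums over switching times. For LQG one switches in steady state and subtracts a constant baseline. In Step 3, draw the state according to $X^\circ$, overwrite the memory, and continue as in Step 2.

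All three objectives are quadratic, so finitely many expected costs determine their minimizers. The learner never sees $x_t$, $P$, $\Sigma$ or the plant matrices. $\square$

## IV. Instability of a Single Greedy Step

Omitting the second greedy step and allowing a step size $\eta>0$ gives

$$\mathsf K\mapsto\mathsf K+\eta\big(\mathcal M_1(\mathsf K)-\mathsf K\big),\qquad \mathcal M_1(\mathsf K)=\mathscr T_{T^\star(P_{\mathsf K},X^\circ)}\big(\mathcal G(P_{\mathsf K},\Sigma_{\mathsf K})\big), \tag{10}$$

where $X^\circ$ is fixed and regular. The choice $\eta=1$ is ordinary policy iteration, followed by the optimal similarity transformation.

**Theorem 1.** *Under Assumption 2 there is a number $\Lambda\ge0$, the largest eigenvalue of the operator (17), with the following properties. The fixed point $\mathsf K^\star$ of (10) is locally exponentially stable if $\eta<2/(1+\Lambda)$ and unstable if $\eta>2/(1+\Lambda)$. For all eigenvalues $\phi$ of $\Phi$ and $\psi$ of $\Psi$,*

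$$\Lambda\ \ge\ \operatorname{Re}\frac{1+\phi\psi}{1-\phi\psi}. \tag{11}$$

**Example 1.** In scalar LQG with $A\ne0$, both $\phi$ and $\psi$ have the sign of $A$. Hence $\Lambda>1$, and ordinary policy iteration is unstable at the optimum for every such plant. $\square$

**Example 2.** For $\theta>0$, consider `dLQR` with $Q=I$, $R=1$ and

$$A=\begin{bmatrix}1&0\\\theta&0\end{bmatrix},\quad B=\begin{bmatrix}\theta\\0\end{bmatrix},\quad C=\begin{bmatrix}0&1\end{bmatrix},\quad X=\begin{bmatrix}2I&I\\I&I\end{bmatrix}.$$

The Riccati equations give $F^\star=\frac{1-\phi}{\theta}[1\ \ 0]$ and $L^\star=\frac{1-\psi}{\theta}[1\ \ \theta]^{\mathsf T}$, where $\phi,\psi\in(0,1)$ solve

$$(1-\phi)^2=\theta^2(1+\theta^2)\phi,\qquad(1-\psi)^2=\theta^2\psi.$$

These numbers are eigenvalues of $\Phi$ and $\Psi$. The rows $F^\star$ and $F^\star\Psi$ are independent, so Assumption 2 holds. By (11), $\Lambda>1$ for every $\theta$, and $\Lambda\to\infty$ as $\theta\to0$. No step size works for all plants, even locally. $\square$

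## V. Global Convergence with Two Greedy Steps

### A. Main Result

A greedy rule cannot be improved by first overwriting the memory, because the composite rule was among its competitors. For the value $P'$ of that rule, the best overwrite must therefore be $H=I$. This says that $G_{P'}\Gamma=I$, which is the identity that (8) lacks. The precise statement follows.

**Proposition 1.** *Let $P_{22},\Sigma_{22}\succ0$ and $\mathsf K'=\mathcal G(P,\Sigma)$, with $F,L,G,\Gamma$ as in Lemma 2. Then*

$$\|(x,\xi)\|^2_{\mathcal B_{\mathsf K'}(P)}=\|x\|^2_{\mathcal R(\hat P)}+\|x-\Gamma\xi\|^2_{\Pi'}, \tag{12}$$

$$\mathcal F_{\mathsf K'}(\Sigma)=X+\operatorname{diag}\big(\mathcal S(\hat\Sigma)-W,\,0\big)+\begin{bmatrix}I\\G\end{bmatrix}\Xi'\begin{bmatrix}I\\G\end{bmatrix}^{\mathsf T}, \tag{13}$$

*where*

$$\begin{aligned}\Pi'&=F^{\mathsf T}(R+B^{\mathsf T}\hat PB)F+(A-LC)^{\mathsf T}G^{\mathsf T}P_{22}G(A-LC),\\ \Xi'&=L(C\hat\Sigma C^{\mathsf T}+V)L^{\mathsf T}+(A-BF)\Gamma\Sigma_{22}\Gamma^{\mathsf T}(A-BF)^{\mathsf T}.\end{aligned}$$

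Write $\hat P_k$ and $\hat\Sigma_k$ for the Schur complements of $P_{\mathsf K_k}$ and $\Sigma_{\mathsf K_k}$.

**Theorem 2.** *Under Assumption 2, Algorithm 1 is well posed for almost every $\mathsf K_0\in\mathbb K$. Every well-posed run, with or without Assumption 2, has the following properties.*

*(a) All iterates are stabilizing, and*

$$\mathsf K_{k+1}=\mathscr T_{T^\circ}\Big(\mathsf O\big(F(\mathcal R(\hat P_k)),\,L(\hat\Sigma_k)\big)\Big). \tag{14}$$

*(b) The matrices $\hat P_k$ and $\hat\Sigma_k$ decrease to $Y^\star$ and $Z^\star$ in the semidefinite order.*

*(c) $\mathsf K_k\to\mathsf K^\star$, and $\|\mathsf K_{k+1}-\mathsf K^\star\|=O(\|\mathsf K_k-\mathsf K^\star\|^2)$.*

*(d) There is a constant $c$, depending on the problem data but not on $\mathsf K_0$, such that*

$$J(\mathsf K_k)-J^\star\le2^{-2^{\,k-k_0}}\qquad\text{for all }k>k_0:=\big\lceil c\log(2+J(\mathsf K_0))\big\rceil.$$

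By (14), the controller contains an exact copy of the plant after one iteration. From then on the algorithm does at least as well as Newton's method on both Riccati equations, although it forms neither. The bound in (d) is the same for controllers arbitrarily close to a saddle point as for any other controller of equal cost.

**Example 3.** Take the problem of [1, Example 1], with $A=1.1$, $B=C=R=1$, $Q=5$, $X_{11}=X_{22}=1$ and $X_{12}=0.25$. The optimum is $(A_{\mathsf K},B_{\mathsf K},C_{\mathsf K})\approx(-0.9437,\,4.4,\,-0.2359)$. No controller with $B_{\mathsf K}=0$ is stabilizing, so no path in $\mathbb K$ joins the stabilizing controller $(-1.1,-1.1,1.1)$ to the optimum.

Starting from that controller, $\hat P_0\approx6.0422$ and $\mathcal R(\hat P_0)\approx6.0382$. By (14), the first iterate already agrees with the optimum to the digits shown. $\square$

The iteration tolerates errors in the evaluations.

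**Corollary 1.** *Let Assumption 2 hold, and let the exact run from $\mathsf K_0$ be well posed. Suppose that the coefficients of the three quadratic objectives are only known to within $\varepsilon$ at each iteration. There are $c,k_0$ and $\bar\varepsilon>0$, depending on $\mathsf K_0$, such that for $\varepsilon\le\bar\varepsilon$ all iterates are stabilizing and*

$$J(\mathsf K_k)-J^\star\le c\big(2^{-2^{\,k-k_0}}+\varepsilon^2\big),\qquad k\ge k_0.$$

### B. Plants Without an Observable Stationary Point

Assumption 2 can fail on open sets of plants. In `dLQR` we have $\Psi Z^\star C^{\mathsf T}=0$, so $\dim\ker\Psi\ge d$. If $d>m$, this kernel contains a nonzero vector annihilated by $F^\star$, and $\mathsf K^\star$ is unobservable.

For such plants we replace the second greedy step by an explicit correction. If $P=P_{\mathsf K}$ and $\Sigma=\Sigma_{\mathsf K}$ are regular, define

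$$\mathcal C(\mathsf K)=\mathscr T_{T^\star(P,X^\circ)}\Big(\mathcal G(P,\Sigma)\operatorname{diag}\big(I_d,\,T^\star(P,\Sigma)\big)\Big). \tag{15}$$

This map also uses only experiments of the kind in Remark 1. Normalizing by $(G\Gamma)^{-1}$ is familiar from two-sided projection methods in model reduction [25], where the model is known.

**Theorem 3.** *Suppose $F^\star\neq0$ and, for LQG, $L^\star\ne0$. Then $P_{\mathsf K_0}$ and $\Sigma_{\mathsf K_0}$ are regular for almost every $\mathsf K_0\in\mathbb K$. For each such $\mathsf K_0$ there is $\bar r>0$ with the following property. Let*

$$\mathsf K_{k+1}=\mathcal C(\mathsf K_k)+\mathsf E_k,$$

*where the perturbations $\mathsf E_k$ are independent and uniform on balls of radii $r_k\in(0,\bar r\,2^{-2^k}]$ about zero. Almost surely, all iterates are defined and stabilizing, and $J(\mathsf K_k)-J^\star\le2^{-2^{k-k_0}}$ for some $k_0$ and all $k>k_0$.*

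In the excluded cases the input $u\equiv0$ is optimal.

### C. Starting Without a Stabilizing Controller

Proposition 1 also yields a value iteration. Given $P_0$ and $\Sigma_0$, let

$$\mathsf K_k=\mathcal G(P_k,\Sigma_k),\qquad P_{k+1}=\mathcal B_{\mathsf K_k}(P_k),\qquad \Sigma_{k+1}=\begin{cases}\Sigma_0,&k=0,\\ \mathcal F_{\mathsf K_k}(\Sigma_k),&k\ge1.\end{cases}$$

In the experiments of Remark 1, this amounts to adding $\mathsf K_k$ just before and just after the trial step. Holding the distribution fixed once supplies the second greedy step.

**Theorem 4.** *Consider LQG with $A$ invertible. For all regular $P_0$ and $\Sigma_0$, every greedy step above has a unique solution, and $\mathsf K_k$ converges geometrically to $\mathsf K^\star$, with $T^\circ=\Gamma_{\Sigma_0}^{-1}$.*

Regular starting matrices come from a discounted evaluation of almost any controller with $\gamma\rho(A_{\rm cl})^2<1$, where $\gamma\in(0,1)$ is the discount factor. Indeed, discounting multiplies $A,B,C$ and $A_{\mathsf K}$ by $\sqrt\gamma$. The first claim of Theorem 3 applies to the scaled plant, whose optimal gains are nonzero because $A$ is invertible.

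## VI. Conclusion

Hewer's theorem extends to dynamic output feedback once the greedy step is taken twice. The first step makes the value function read the memory in the way the data do. The second then returns an exact observer, and global quadratic convergence follows.

Two limitations remain. The constants in Corollary 1 are not uniform over sublevel sets, so we do not obtain a sample bound that is polynomial in the problem data. The results also concern policy iteration and do not settle the behavior of plain gradient descent.

## Appendix

### A. Riccati Inequalities and Useful Lemmas

Completing the square gives, for $Y\succeq0$,

$$\|x\|_Q^2+\|u\|_R^2+\|Ax+Bu\|_Y^2=\|x\|^2_{\mathcal R(Y)}+\|u+F(Y)x\|^2_{R+B^{\mathsf T}YB}. \tag{16}$$

The dual identity uses $(A^{\mathsf T},C^{\mathsf T},W,V)$ and holds for $Z\succeq W$. In particular, $\mathcal R$ and $\mathcal S$ are monotone. Call $Y\succeq0$ a *supersolution* if $Y\succeq\mathcal R(Y)$. Call $Z\succeq W$ a supersolution if $Z\succeq\mathcal S(Z)$.

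For stable $A-BF$ and $A-LC$, define $Y^F$ and $Z^L$ by

$$\begin{aligned}Y^F&=Q+F^{\mathsf T}RF+(A-BF)^{\mathsf T}Y^F(A-BF),\\ Z^L&=W+LVL^{\mathsf T}+(A-LC)Z^L(A-LC)^{\mathsf T}.\end{aligned}$$

Write $R^\star=R+B^{\mathsf T}Y^\star B$ and $V^\star=CZ^\star C^{\mathsf T}+V$. The next lemma is essentially Hewer's argument [3].

**Lemma 3.** *Let $Y$ be a supersolution and $F=F(Y)$.*

*(a) $A-BF$ is stable, $\mathcal R(Y)$ is a supersolution, and $Y^\star\preceq Y^F\preceq\mathcal R(Y)\preceq Y$.*

*(b) $\mathcal R(Y)-Y^\star\preceq\Phi^{\mathsf T}(Y-Y^\star)\Phi$.*

*(c) For each $b$ there is $c_b$ such that, if $\|Y\|\le b$, then $\|F-F^\star\|\le c_b\|Y-Y^\star\|$ and $\|Y^F-Y^\star\|\le c_b\|F-F^\star\|^2$.*

*The dual statements hold for supersolutions $Z$.*

*Proof.* By (16),

$$Y\succeq\mathcal R(Y)=Q+F^{\mathsf T}RF+(A-BF)^{\mathsf T}Y(A-BF).$$

An eigenvector $z$ of $A-BF$ with eigenvalue of modulus at least one would therefore satisfy $Qz=0$ and $Fz=0$. This contradicts observability of $(Q^{1/2},A)$.

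With $F$ fixed, the right side above is a monotone affine map of $Y$. Its iterates from $Y$ decrease to $Y^F$, so $Y^F\preceq\mathcal R(Y)$. Monotonicity of $\mathcal R$ shows that $\mathcal R(Y)$ is a supersolution. Applying (16) at $Y^\star$ gives

$$Y^F-Y^\star=\sum_{j\ge0}\big((A-BF)^j\big)^{\mathsf T}(F-F^\star)^{\mathsf T}R^\star(F-F^\star)(A-BF)^j\succeq0.$$

This proves (a). Taking $u=-F^\star x$ in (16) proves (b).

The supersolutions with $\|Y\|\le b$ form a compact set, on which $\sum_j\|(A-BF(Y))^j\|^2$ is bounded. Also, $F(\cdot)$ is Lipschitz on bounded sets of positive semidefinite matrices. This proves (c). In the dual proof, $W\succ0$ replaces observability. $\square$

Put $U=\begin{bmatrix}I\\T^\circ\end{bmatrix}$ and $N=\begin{bmatrix}I&-(T^\circ)^{-1}\end{bmatrix}$. By definition of the Schur complement, $\hat P\preceq U^{\mathsf T}PU$ and $\hat\Sigma\preceq N\Sigma N^{\mathsf T}$. Under both criteria,

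$$X=\operatorname{diag}(W,0)+U(X_{11}-W)U^{\mathsf T}.$$

Part (a) below is the elimination step familiar from output-feedback synthesis [26].

**Lemma 4.** *(a) For every $\mathsf K\in\mathbb K$, the matrices $\hat P_{\mathsf K}$ and $\hat\Sigma_{\mathsf K}$ are supersolutions.*

*(b) Let $\mathsf K=\mathscr T_{T^\circ}(\mathsf O(F,L))$ with $A-BF$ and $A-LC$ stable. Then $\mathsf K\in\mathbb K$, $U^{\mathsf T}P_{\mathsf K}U=Y^F$ and $N\Sigma_{\mathsf K}N^{\mathsf T}=Z^L$.*

*(c) In (b), if $F=F^\star$ then $P_{\mathsf K}=\operatorname{diag}(Y^\star,0)+N^{\mathsf T}\Pi N$. If $L=L^\star$ then $\Sigma_{\mathsf K}=\operatorname{diag}(Z^\star,0)+U\Xi U^{\mathsf T}$. Here*

$$\begin{aligned}\Pi&=F^{\star\mathsf T}R^\star F^\star+(A-LC)^{\mathsf T}\Pi(A-LC),\\ \Xi&=X_{11}-W+L^\star V^\star L^{\star\mathsf T}+(A-BF)\Xi(A-BF)^{\mathsf T}.\end{aligned}$$

*Proof.* (a) With $u=C_{\mathsf K}\xi$, the fixed-point equation and (16) give

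$$\|(x,\xi)\|^2_{P_{\mathsf K}}\ge\|x\|_Q^2+\|u\|_R^2+\|Ax+Bu\|^2_{\hat P_{\mathsf K}}\ge\|x\|^2_{\mathcal R(\hat P_{\mathsf K})}.$$

Minimize over $\xi$. Likewise, with $\ell=B_{\mathsf K}^{\mathsf T}b$,

$$\|(a,b)\|^2_{\Sigma_{\mathsf K}}\ge\|a\|_W^2+\|\ell\|_V^2+\|A^{\mathsf T}a+C^{\mathsf T}\ell\|^2_{\hat\Sigma_{\mathsf K}}.$$

This gives first $\hat\Sigma_{\mathsf K}\succeq W$ and then $\hat\Sigma_{\mathsf K}\succeq\mathcal S(\hat\Sigma_{\mathsf K})$.

(b) We have $NU=0$, $A_{\rm cl}U=U(A-BF)$ and $NA_{\rm cl}=(A-LC)N$, so $A_{\rm cl}$ is stable. Moreover, $U^{\mathsf T}Q_{\mathsf K}U=Q+F^{\mathsf T}RF$ and $NX_{\mathsf K}N^{\mathsf T}=W+LVL^{\mathsf T}$. Substitute these into (3).

(c) If $F=F^\star$, then $u+F^\star x=F^\star N\bar x$, and (16) shows that the stated matrix is fixed by $\mathcal B_{\mathsf K}$. If $L=L^\star$, use $AZ^\star C^{\mathsf T}=L^\star V^\star$ and $W+AZ^\star A^{\mathsf T}=Z^\star+L^\star V^\star L^{\star\mathsf T}$ to obtain

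$$\mathcal F_{\mathsf K}(\operatorname{diag}(Z^\star,0))=\operatorname{diag}(Z^\star,0)+U\big(X_{11}-W+L^\star V^\star L^{\star\mathsf T}\big)U^{\mathsf T}.$$

Hence the stated matrix is fixed by $\mathcal F_{\mathsf K}$. $\square$

Under Assumption 2, both $\Pi$ and $\Xi$ are positive definite at $\mathsf K^\star$. For `dLQR`, the claim about $\Xi$ follows from $X_{11}-W\succ0$. Consequently $P_{\mathsf K^\star}$ and $\Sigma_{\mathsf K^\star}$ are regular, their Schur complements are $Y^\star$ and $Z^\star$, and $G=\Gamma^{-1}=T^\circ$. By (8), $\mathsf K^\star$ is a fixed point of (10) and a well-posed fixed point of Algorithm 1.

### B. Proofs of Lemmas 1 and 2

*Lemma 1.* Let $\bar x$ have second moment $\Sigma_{\mathsf K}$, and let $u=C_{\mathsf K}\xi$. By (3),

$$\mathbb E\,xx^{\mathsf T}=X_{11}+\mathbb E(Ax+Bu)(Ax+Bu)^{\mathsf T}.$$

Taking expectations in (16) at $Y^\star$ therefore gives

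$$J(\mathsf K)=\operatorname{Tr}(Y^\star X_{11})+\mathbb E\|F^\star x+C_{\mathsf K}\xi\|^2_{R^\star}.$$

The second moment of $F^\star x+C_{\mathsf K}\xi$ is at least $F^\star\hat\Sigma_{\mathsf K}F^{\star\mathsf T}$. By Lemmas 4(a) and 3(a), this is at least $F^\star Z^\star F^{\star\mathsf T}$. By Lemma 4(b), equality holds at $\mathsf K^\star$. $\square$

*Lemma 2.* If $P_{22}$ is singular, $B_{\mathsf K}$ can be changed along its kernel without changing $q$. If $\Sigma_{22}$ is singular, the same is true of $C_{\mathsf K}$.

Suppose both are invertible. Let $(\bar x,v)$ have second moment $\operatorname{diag}(\Sigma,V)$. Put $y=Cx+v$, $u=C_{\mathsf K}\xi$ and $\xi^+=A_{\mathsf K}\xi+B_{\mathsf K}y$. Since $\|(x,\xi)\|_P^2=\|x\|_{\hat P}^2+\|\xi-Gx\|^2_{P_{22}}$, identity (16) gives

$$q=\mathbb E\|x\|^2_{\mathcal R(\hat P)}+\mathbb E\|u+Fx\|^2_{R+B^{\mathsf T}\hat PB}+\mathbb E\|\xi^+-G(Ax+Bu)\|^2_{P_{22}}.$$

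The error $e=x-\Gamma\xi$ is orthogonal to $\xi$ and has second moment $\hat\Sigma$. Put $\nu=y-C\Gamma\xi=Ce+v$. The projection of $Ax+Bu$ onto the span of $(\xi,y)$ is $A\Gamma\xi+Bu+L\nu$, with residual $(A-LC)e-Lv$.

For any $C_{\mathsf K}$, the last term of $q$ is thus uniquely minimized by $\xi^+=G(A\Gamma\xi+Bu+L\nu)$, and its minimum does not depend on $C_{\mathsf K}$. The middle term is uniquely minimized by $u=-F\Gamma\xi$. This is (8). $\square$

### C. Proof of Theorem 1

Change the memory coordinates so that $T^\circ=I$. By (8) and (9), near $\mathsf K^\star$,

$$\mathcal M_1(\mathsf K)=\mathsf O\big(F(\hat P_{\mathsf K}),L(\hat\Sigma_{\mathsf K})\big)\operatorname{diag}(I_d,\Gamma G).$$

The smooth matrices $\hat P_{\mathsf K}-Y^\star$ and $\hat\Sigma_{\mathsf K}-Z^\star$ are positive semidefinite and vanish at $\mathsf K^\star$. Their derivatives vanish there too. The Jacobian of $\mathcal M_1$ therefore has its range in the space of directions $\mathsf K^\star\operatorname{diag}(0,D)$, $D\in\mathbb R^{n\times n}$. Observability of $\mathsf K^\star$ makes this parameterization injective. It suffices to compute the Jacobian on that space.

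The controller $\mathsf K^\star\operatorname{diag}(I_d,I+D)$ first replaces $\xi$ by $\xi+D\xi$ and then acts as $\mathsf K^\star$. It leaves $X_{\mathsf K}$ unchanged. With $e=x-\xi$, the replacement sends $e$ to $e-D\xi$. The closed-loop matrix of $\mathsf K^\star$ acts by

$$e^+=\Psi e,\qquad x^+=\Phi x+BF^\star e,\qquad \xi^+=\Phi\xi+L^\star Ce.$$

At $D=0$, Lemma 4(c) gives $\Sigma=\operatorname{diag}(Z^\star,\Xi)$ in the coordinates $(e,\xi)$, and $P=\operatorname{diag}(Y^\star,\Pi)$ in the coordinates $(x,e)$.

Differentiate the two Lyapunov equations in these coordinates. We find $\delta\Sigma_{ee}=\Psi\,\delta\Sigma_{ee}\Psi^{\mathsf T}$ and $\delta P_{xx}=\Phi^{\mathsf T}\delta P_{xx}\Phi$, so both vanish. The off-diagonal blocks then satisfy

$$\delta\Sigma_{e\xi}=\Psi(\delta\Sigma_{e\xi}-D\Xi)\Phi^{\mathsf T},\qquad \delta P_{ex}=\Psi^{\mathsf T}\delta P_{ex}\Phi-\Pi D.$$

Also $\delta\Gamma=\delta\Sigma_{e\xi}\Xi^{-1}$ and $\delta G=\Pi^{-1}\delta P_{ex}$.

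Define $\mathcal A(D)=\Psi D\,\Xi\Phi^{\mathsf T}\Xi^{-1}$. For the inner product $\operatorname{Tr}(D_1^{\mathsf T}\Pi D_2\Xi)$, its adjoint is $\mathcal A^*(D)=\Pi^{-1}\Psi^{\mathsf T}\Pi D\Phi$. The equations above give

$$\delta\Gamma=-\sum_{j\ge1}\mathcal A^j(D),\qquad \delta G=-\sum_{j\ge0}(\mathcal A^*)^j(D).$$

Thus the Jacobian acts by $D\mapsto-\mathcal P(D)$, where

$$\mathcal P=(I-\mathcal A)^{-1}+(I-\mathcal A^*)^{-1}-I=(I-\mathcal A)^{-1}(I-\mathcal A\mathcal A^*)(I-\mathcal A^*)^{-1}. \tag{17}$$

Since $\Psi^{\mathsf T}\Pi\Psi\preceq\Pi$ and $\Phi\Xi\Phi^{\mathsf T}\preceq\Xi$, we have $\|\mathcal A\|\le1$. Hence $\mathcal P$ is self-adjoint and positive semidefinite.

The Jacobian of (10) has the eigenvalues $1-\eta(1+\lambda)$, with $\lambda$ in the spectrum of $\mathcal P$. Its remaining eigenvalues equal $1-\eta$. This proves the threshold. Finally, $\phi\psi$ is an eigenvalue of $\mathcal A$, and the Rayleigh quotient of $\mathcal P$ at a corresponding complex eigenvector is the right side of (11). $\square$

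### D. Proof of Proposition 1

Fix $(x,\xi)$, put $e=x-\Gamma\xi$, and apply $\mathsf K'$ without noise. By (8),

$$u+Fx=Fe,\qquad \xi^+-G(Ax+Bu)=-G(A-LC)e.$$

The left side of (12) equals

$$\|x\|_Q^2+\|u\|_R^2+\|Ax+Bu\|^2_{\hat P}+\|\xi^+-G(Ax+Bu)\|^2_{P_{22}}.$$

Now (16) gives (12).

For (13), use the random variables from the proof of Lemma 2. Put $z=(A-BF)\Gamma\xi+L\nu$, whose second moment is $\Xi'$. Then $\xi^+=Gz$ and $Ax+Bu=z+(A-LC)e-Lv$. The residual is orthogonal to $z$ and has second moment $\mathcal S(\hat\Sigma)-W$. Since $\mathcal F_{\mathsf K'}(\Sigma)-X$ is the second moment of $(Ax+Bu,\xi^+)$, (13) follows. $\square$

### E. Proof of Theorem 2

*Structure and stability.* Suppose $\mathsf K_k\in\mathbb K$ and both minimizers are unique. By Lemma 2 and (12), $P'_{22}=\Gamma^{\mathsf T}\Pi'\Gamma\succ0$. Hence $\Gamma$ is invertible and $\Pi'\succ0$. At $k=0$ this also shows that $X^\circ$ is regular for LQG.

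Minimizing (12) over $\xi$ gives $G_{P'}=\Gamma^{-1}$ and $\hat P'=\mathcal R(\hat P_k)$. By (8),

$$\mathsf K''=\mathscr T_{\Gamma^{-1}}\big(\mathsf O(F_k,L_k)\big),\qquad F_k=F(\mathcal R(\hat P_k)),\quad L_k=L(\hat\Sigma_k).$$

Since $T^\star(P',X^\circ)=T^\circ\Gamma$, we obtain (14). By Lemmas 4(a) and 3(a), both gains are stabilizing. By Lemma 4(b), $\mathsf K_{k+1}\in\mathbb K$. This proves (a).

*Convergence.* The same lemmas give

$$\begin{aligned}Y^\star&\preceq\hat P_{k+1}\preceq Y^{F_k}\preceq\mathcal R(\hat P_k)\preceq\hat P_k,\\ Z^\star&\preceq\hat\Sigma_{k+1}\preceq Z^{L_k}\preceq\mathcal S(\hat\Sigma_k)\preceq\hat\Sigma_k.\end{aligned} \tag{18}$$

Put $\delta_k=\|\hat P_k-Y^\star\|+\|\hat\Sigma_k-Z^\star\|$. Lemma 3(b) yields

$$\delta_k\le\|\Phi^k\|^2\|\hat P_0\|+\|\Psi^k\|^2\|\hat\Sigma_0\|. \tag{19}$$

This proves (b).

Put $g_k=\|F_k-F^\star\|+\|L_k-L^\star\|$. By (18) and Lemma 3(c),

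$$g_k\le c\,\delta_k,\qquad\delta_{k+1}\le c\,g_k^2, \tag{20}$$

where $c$ depends only on the problem data and an upper bound for $\delta_k$. Thus $g_{k+1}\le c^2g_k^2$. By (14), $g_k$ is comparable to $\|\mathsf K_{k+1}-\mathsf K^\star\|$. This proves (c).

*Uniform iteration bound.* By (4), $J(\mathsf K_0)\ge\operatorname{Tr}(\hat P_0W)$, which bounds $\hat P_0$.

To bound $\hat\Sigma_0$, choose $M$ with $A-MQ^{1/2}$ stable. Choose a Euclidean norm $|\cdot|$ in which this matrix has norm $\varrho<1$. Let $\bar x$ have second moment $\Sigma_{\mathsf K_0}$, and write

$$Ax+Bu=(A-MQ^{1/2})x+MQ^{1/2}x+Bu.$$

The first identity in the proof of Lemma 1 and Minkowski's inequality give

$$(\mathbb E|x|^2)^{1/2}\le c+\varrho\,(\mathbb E|x|^2)^{1/2}+c\,J(\mathsf K_0)^{1/2}.$$

Since $\hat\Sigma_0\preceq\mathbb E\,xx^{\mathsf T}$, we conclude that $\|\hat P_0\|+\|\hat\Sigma_0\|\le c(1+J(\mathsf K_0))$.

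The map $(F,L)\mapsto J(\mathscr T_{T^\circ}(\mathsf O(F,L)))$ is smooth near its minimizer $(F^\star,L^\star)$. It depends only on the problem data, since the LQG cost does not depend on $T^\circ$. Together with (20), this gives a data-dependent constant $c_1\ge1$ such that $c_1\delta_k\le\frac12$ implies

$$\delta_{k+1}\le c_1\delta_k^2,\qquad J(\mathsf K_{k+1})-J^\star\le c_1\delta_k^2.$$

By (19), $c_1\delta_{k_0}\le\frac12$ for $k_0$ of the stated form. Induction gives $c_1\delta_k\le2^{-2^{k-k_0}}$ for $k\ge k_0$, and (d) follows.

*Well-posedness.* Let Assumption 2 hold. The Lyapunov solutions, (8) and (9) are rational expressions. Consider, in order, the determinants that must be nonzero during a run:

- those of the Lyapunov operators;
- those of $P_{22}$, $\Sigma_{22}$ and $P'_{22}$;
- those of the other matrices inverted in (8) and (9).

Each is a rational function of $\mathsf K_0$, defined wherever the earlier ones are nonzero. For $\mathsf K_0=\mathsf K^\star$ the run is constant and all of them are nonzero, as shown after Lemma 4. By induction, each has a numerator that is a nonzero polynomial.

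The zero sets of these countably many polynomials form a null set in the whole parameter space, and hence in every component of $\mathbb K$. Outside this set, the run is well posed. $\square$

### F. Proof of Corollary 1

Keep $X^\circ$ fixed, and let $\mathcal M$ denote one exact iteration. The exact iterates together with $\mathsf K^\star$ form a compact subset of $\mathbb K$. On a neighborhood of this set, the three objectives have uniformly positive definite Hessians, and the matrix inverted in Step 3 is uniformly invertible. There $\mathcal M$ is smooth, and an inexact iteration differs from it by $O(\varepsilon)$.

The derivatives of $\hat P_{\mathsf K}$ and $\hat\Sigma_{\mathsf K}$ vanish at $\mathsf K^\star$. By (14), so does the derivative of $\mathcal M$. Hence, for a large enough $c$, the errors $e_k=\|\mathsf K_k-\mathsf K^\star\|$ of the inexact run satisfy $e_{k+1}\le ce_k^2+c\varepsilon$ whenever $2ce_k\le\frac12$. With $a_k=2ce_k$, this gives

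$$a_{k+1}\le\max\{a_k^2,\ 4c^2\varepsilon\}. \tag{21}$$

Choose $k_0$ so that the exact run has $a_{k_0}\le\frac14$. For small $\varepsilon$, the inexact run stays in the neighborhood up to time $k_0$ and has $a_{k_0}\le\frac12$. Then (21) gives $a_k\le\max\{2^{-2^{k-k_0}},4c^2\varepsilon\}$. Finally, $J(\mathsf K_k)-J^\star=O(e_k^2)$. $\square$

### G. Proof of Theorem 3

*Regularity is generic.* We first show that for any vector $z_1\ne0$, the pair $(A-BF,z_1)$ is controllable for almost every $F$. The argument is Hautus's proof of Heymann's lemma [27].

Choose $z_{j+1}=Az_j+Bu_j$ outside the span of $z_1,\dots,z_j$ for as long as possible. When this is no longer possible, the span contains the range of $B$ and is invariant under $A$, so it is $\mathbb R^n$. A gain with $Fz_j=-u_j$ for $j<n$ makes the pair controllable. The controllability determinant is therefore a nonzero polynomial in $F$.

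If $L^\star\ne0$, it follows that $(A-BF,L^\star)$ is controllable for some stabilizing $F$. For this gain, $\Xi\succ0$ in Lemma 4(c), so $\Sigma_{\mathsf K}$ is regular. For `dLQR`, $\Xi\succ0$ holds in any case. Dually, $F^\star\ne0$ gives a stabilizing $L$ with $\Pi\succ0$, so that $P_{\mathsf K}$ is regular.

Thus neither $\det P_{\mathsf K,12}$ nor $\det\Sigma_{\mathsf K,12}$ is the zero rational function. Both are nonzero almost everywhere.

*Convergence.* By (8), (9) and (15),

$$\mathcal C(\mathsf K)=\mathscr T_{T^\circ}\Big(\mathsf O\big(F(\hat P_{\mathsf K}),L(\hat\Sigma_{\mathsf K})\big)\Big).$$

Let $\mathcal Y$ be the compact set of pairs of supersolutions with $Y\preceq\hat P_0+I$ and $Z\preceq\hat\Sigma_0+I$. The controllers $\mathscr T_{T^\circ}(\mathsf O(F(Y),L(Z)))$ with $(Y,Z)\in\mathcal Y$ form a compact subset of $\mathbb K$. For small $\bar r$, perturbing any of them by $r\le\bar r$ preserves stability. It changes $U^{\mathsf T}P_{\mathsf K}U$ and $N\Sigma_{\mathsf K}N^{\mathsf T}$ by at most $cr$. Reduce $\bar r$ so that $c\sum_kr_k\le1$.

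Suppose $(\hat P_k,\hat\Sigma_k)\in\mathcal Y$. Then $\mathsf K_{k+1}\in\mathbb K$. Its two matrices are almost surely regular, because $\mathsf E_k$ has a density. Lemmas 3 and 4 give

$$Y^\star\preceq\hat P_{k+1}\preceq Y^{F(\hat P_k)}+cr_kI\preceq\mathcal R(\hat P_k)+cr_kI\preceq\hat P_k+cr_kI,$$

and the dual chain for $\hat\Sigma_{k+1}$. By induction the pair stays in $\mathcal Y$.

Lemma 3(b) and $r_k\to0$ imply $\delta_k\to0$. After enlarging $c$, Lemma 3(c) gives $\delta_{k+1}\le c\delta_k^2+cr_k$. As in (21), $a_k=2c\delta_k$ satisfies $a_{k+1}\le\max\{a_k^2,4c^2r_k\}$. Hence $a_k\le2^{-2^{k-k_0}}$ for a large enough $k_0$ and all $k\ge k_0$. Since $J(\mathsf K_{k+1})-J^\star=O((\delta_k+r_k)^2)$, enlarging $k_0$ once more proves the claim. $\square$

### H. Proof of Theorem 4

For $Y,Z\succeq0$, the matrices

$$A-BF(Y)=(I+BR^{-1}B^{\mathsf T}Y)^{-1}A,\qquad A-L(Z)C=A(I+ZC^{\mathsf T}V^{-1}C)^{-1}$$

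are invertible. Thus $\Pi',\Xi'\succ0$ in Proposition 1 whenever $P$ and $\Sigma$ are regular.

By (12), $P_1$ is regular, $\hat P_1=\mathcal R(\hat P_0)$ and $G_{P_1}=\Gamma_{\Sigma_1}^{-1}=T^\circ$. Suppose that $P_k$ and $\Sigma_k$ are regular with $G_{P_k}=\Gamma_{\Sigma_k}^{-1}=T^\circ$. Since $X=\operatorname{diag}(W,0)$, (12) and (13) give the same properties at $k+1$. The new Schur complements are $\mathcal R(\hat P_k)$ and $\mathcal S(\hat\Sigma_k)$. Therefore, for $k\ge1$,

$$\mathsf K_k=\mathscr T_{T^\circ}\Big(\mathsf O\big(F(\mathcal R^k(\hat P_0)),\,L(\mathcal S^{k-1}(\hat\Sigma_0))\big)\Big).$$

Under Assumption 1, with $W,V\succ0$, the iterates of $\mathcal R$ and $\mathcal S$ converge to $Y^\star$ and $Z^\star$ from every positive semidefinite start [21]. The convergence is geometric, because the derivatives at the limits, $M\mapsto\Phi^{\mathsf T}M\Phi$ and $M\mapsto\Psi M\Psi^{\mathsf T}$, are stable. $\square$
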